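# Uniformly optimal kernel interpolation with thinned volume sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous volume sampling (VS) draws interpolation nodes from a density that involves only pointwise evaluations of the kernel. Belhadji, Bardenet and Chainais (2020) bounded its mean squared error for each fixed target. We prove a bound that holds for all targets at once, for a modified design that still uses only kernel evaluations and needs no information on the spectrum. For any trace-class kernel with eigenvalues $(\sigma_m)$, the design has at most $N$ nodes, and its expected squared worst-case error is at most
$$36\min_{0\le r\le N}\frac{N+1}{(N+2-r)^2}\sum_{m>r}\sigma_m .$$
Twice this bound holds with any prescribed confidence, without additional nodes. For $\sigma_m\asymp m^{-2s}$ this is the optimal rate $N^{-2s}$, whereas the best bound we know for a kernelized sampler is $(\log N/N)^{2s}$. We also show that VS has to be modified. Over all joint densities that are functions of the kernel matrix, the best possible guarantee has exact order $(\log N/N)^{2s}$. Kernelized samplers that add one node at a time also lose a logarithm.

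## 1 Introduction

Let $\mathcal F$ be a reproducing kernel Hilbert space (RKHS) with kernel $k$ on a measured space $(\mathcal X,\omega)$. Kernel quadrature and kernel interpolation both call for a design $\boldsymbol x=(x_1,\dots,x_N)$ whose kernel translates approximate the embeddings $\mu_g=\int g(y)k(y,\cdot)\,\mathrm d\omega(y)$. The interpolation error is
$$\mathcal E(\mu;\boldsymbol x)=\min_{\boldsymbol w}\Big\|\mu-\sum_i w_ik(x_i,\cdot)\Big\|_{\mathcal F}.$$

Belhadji, Bardenet and Chainais (2020) draw $\boldsymbol x$ with density proportional to $\det\boldsymbol K(\boldsymbol x)$, where $\boldsymbol K(\boldsymbol x)=(k(x_i,x_j))_{i,j}$. Their main theorem gives
$$\sup_{\|g\|_\omega\le1}\mathbb E\,\mathcal E(\mu_g;\boldsymbol x)^2\le\sigma_N(1+\beta_N),\qquad \beta_N=\min_{2\le M\le N}\frac{\sum_{m\ge M}\sigma_m}{(N-M+1)\sigma_N}.\tag{1}$$
The rate is optimal for polynomially decaying spectra, and the density requires no eigenfunctions. However, the supremum is outside the expectation, so every realization of the design may be poor for some $g$. A design that serves many targets, or that is used to reconstruct functions, should be judged by
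$$\mathcal W(\boldsymbol x)=\sup_{\|g\|_\omega\le1}\mathcal E(\mu_g;\boldsymbol x)^2 .$$

We move the supremum inside the expectation and keep both advantages of (1). Our design, *thinned volume sampling*, completes a volume sample with nodes selected from a small pool of random candidates. We also prove that neither a single kernelized density nor a kernelized one-node-at-a-time rule can achieve this.

Section 2 discusses earlier work and Section 3 defines the design. The results are in Section 4. Section 5 reduces the upper bounds to three lemmas, and Section 6 concludes. The appendices contain the remaining proofs.

**Notation and assumptions.** We use the setting of Belhadji et al. (2020). The kernel is real-valued and $\int k(x,x)\,\mathrm d\omega(x)<\infty$. Its integral operator $\boldsymbol\Sigma$ on $\mathbb L_2(\omega)$ has eigenvalues $\sigma_1\ge\sigma_2\ge\dots>0$ and an orthonormal eigenbasis $(e_m)$, and $(\sqrt{\sigma_m}e_m)$ is an orthonormal basis of $\mathcal F$. Put
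$$T_r=\sum_{m>r}\sigma_m,\qquad p_n=\sum_{|U|=n}\prod_{u\in U}\sigma_u,\qquad\lambda_n=\frac{p_{n+1}}{p_n}.$$
We write $\mathrm{VS}_n$ for the law with density proportional to $\det\boldsymbol K$ with respect to $\omega^{\otimes n}$. The law $\mathrm{VS}_0$ returns the empty design.

Let $Q_{\boldsymbol x}$ be the orthogonal projection of $\mathcal F$ onto the functions that vanish on $\boldsymbol x$. The residual kernel is
$$k_{\boldsymbol x}(y,z)=\langle Q_{\boldsymbol x}k(y,\cdot),k(z,\cdot)\rangle_{\mathcal F}=k(y,z)-k(y,\boldsymbol x)\boldsymbol K(\boldsymbol x)^{+}k(\boldsymbol x,z).$$
Its integral operator $R(\boldsymbol x)$ satisfies $\langle g,R(\boldsymbol x)g\rangle_\omega=\mathcal E(\mu_g;\boldsymbol x)^2$. Its trace $t(\boldsymbol x)=\int k_{\boldsymbol x}(y,y)\,\mathrm d\omega(y)$ is finite, and it is positive because $\boldsymbol\Sigma$ has infinite rank. Since $\langle f,\mu_g\rangle_{\mathcal F}=\langle f,g\rangle_\omega$,
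$$\mathcal W(\boldsymbol x)=\|R(\boldsymbol x)\|=\sup\{\|f\|_\omega^2:\ \|f\|_{\mathcal F}\le1,\ f=0\text{ on }\boldsymbol x\}.\tag{2}$$
Thus $\mathcal W$ is also the squared worst-case $\mathbb L_2$ error of kernel interpolation on the unit ball of $\mathcal F$.

## 2 Related work

### 2.1 Designs built from the eigenfunctions

Independent nodes drawn from a density built on the $e_m$ give $\mathcal W=\mathcal O((\log N/N)^{2s})$ with high probability when $\sigma_m\asymp m^{-2s}$ (Bach, 2017; Krieg and Ullrich, 2021). Subsampling such nodes reduces the logarithm (Nagel et al., 2022; Bartel et al., 2023), and Dolbeault et al. (2023) removed it. Chkifa et al. (2026, Corollary 12) construct nodes with
$$\mathcal W\lesssim\Big(\frac N{N+1-r}\Big)^2\Big(\sigma_{r+1}+\frac{T_r}N\Big),\qquad 1\le r\le N.\tag{3}$$
So nodes with the optimal polynomial rate are known to exist. These constructions take the leading eigenfunctions as input. For a finite matrix whose entries are all available, the analogous problem is spectral-norm column selection; see Cai et al. (2023).

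### 2.2 Kernelized random designs

Epperly and Moreno (2023) proved a fixed-target bound for randomly pivoted Cholesky, which draws each new node with density proportional to $k_{\boldsymbol x}(y,y)$. Belhadji et al. (2023) bounded the mean squared $\mathbb L_2$ interpolation error of a fixed $f\in\mathcal F$ under VS, with rate $N^{-4s^2/(2s+1)}$.

The closest result is due to Fang et al. (2026, Theorem 2.4 and Corollary 2.7). They show that randomly pivoted Cholesky gives $\mathcal W\le2\sigma_{r+1}$ with probability $1-\delta$ once
$$N\gtrsim(r+T_r/\sigma_{r+1})\log(2r/\delta).$$
For polynomial decay, the resulting rate is $(\log(N/\delta)/N)^{2s}$.

One could also replace $\omega$ by a large i.i.d. sample and run a matrix algorithm. The size of that sample must in general grow at least like $1/\sigma_N$, which may be exponential in $N$.

### 2.3 Lower bounds

Every design with $N$ nodes has $\mathcal W\ge\sigma_{N+1}$ (Pinkus, 1985). We know of no earlier lower bound that measures the cost of being kernelized.

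## 3 Volume sampling and thinning

### 3.1 Kernelized designs

Call a random draw *kernelized* if its density, up to normalization, is a function of the kernel matrix of the new and previously drawn points. Densities are taken with respect to products of $\omega$, and to counting measure for discrete labels.

**Definition 1.** A random design is *one-shot* if its joint density is proportional to $h(\boldsymbol K(\boldsymbol x))$ for some $h\ge0$. It is *sequential* if each $x_{j+1}$ has conditional density proportional to $y\mapsto h_j(\boldsymbol K(x_1,\dots,x_j,y))$ for some $h_j\ge0$. The functions $h$ and $h_j$ may depend on $N$ and on the spectrum.

VS and its tempered versions are one-shot. Randomly pivoted Cholesky is sequential.

### 3.2 Thinned volume sampling

**Definition 2.** Given integers $N,L\ge1$, proceed as follows.

1. *Pilots.* For each $b\in\{1,2,4,\dots\}$ with $b\le N+1$, draw $L$ designs from $\mathrm{VS}_{N+1-b}$, all independently. List these designs as $\boldsymbol x^1,\dots,\boldsymbol x^J$, with corresponding values $b_1,\dots,b_J$.

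2. *Choice of a pilot.* Draw a label $i\in\{1,\dots,J\}$ and points $(z_{jl})_{j\ne i,\,l\le L}$ with joint density proportional to
$$\prod_{j\ne i}\prod_{l=1}^L\frac{k_{\boldsymbol x^j}(z_{jl},z_{jl})}{b_j}.$$
Keep only $\boldsymbol x=\boldsymbol x^i$ and $b=b_i$.

3. *Candidates.* Draw $y_1,\dots,y_{bL}$ independently with density proportional to $k_{\boldsymbol x}(y,y)$. Form the matrix
$$G_{aa'}=\frac1{bL}\,\frac{k_{\boldsymbol x}(y_a,y_{a'})}{\sqrt{k_{\boldsymbol x}(y_a,y_a)\,k_{\boldsymbol x}(y_{a'},y_{a'})}}.$$

4. *Thinning.* Set $H=G$ and repeat the following $b-1$ times, unless stopped earlier.
   - If $H=0$, stop.
   - If $H$ has rank one, select an index $a$ with $H_{aa}>0$ and stop.
   - Otherwise put $V=H(I-H)^{-1}$. Select an index $a$ that maximizes $(V^2)_{aa}/V_{aa}$ among those with $V_{aa}>0$. Replace $H$ by $V-V_{\cdot a}V_{a\cdot}/V_{aa}$.

The output $\widehat{\boldsymbol x}$ consists of $\boldsymbol x$ and the selected points $y_a$. It has at most $N$ nodes.

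Every draw is kernelized, and no eigenvalue, eigenfunction or integral of $k$ is computed. For $L\asymp\log N$, the procedure draws $\mathcal O(N\log^2N)$ points, whatever the spectrum. The target function is evaluated only on $\widehat{\boldsymbol x}$.

Step 3 is the adaptive sampling of Deshpande et al. (2006), which Deshpande and Vempala (2006) combined with volume sampling for the Frobenius norm. Step 4 is a one-sided barrier method in the manner of Batson et al. (2012) and Spielman and Srivastava (2012). Its pivot rule is the greedy trace rule (see Fornace and Lindsey, 2024), applied to $V$.

## 4 Main results

### 4.1 The worst-case interpolation error

Define
$$\Gamma_N=\min_{0\le r\le N}\frac{(N+1)\,T_r}{(N+2-r)^2}.$$

**Theorem 3.** *Let $N\ge1$ and $L\ge4\log_2(N+1)$. Thinned volume sampling satisfies*
$$\big(\mathbb E\,\mathcal W(\widehat{\boldsymbol x})^L\big)^{1/L}\le36\,\Gamma_N .$$
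*In particular,*
$$\mathbb E\sup_{\|g\|_\omega\le1}\mathcal E(\mu_g;\widehat{\boldsymbol x})^2\le36\,\Gamma_N,\qquad\mathbb P\big(\mathcal W(\widehat{\boldsymbol x})>72\,\Gamma_N\big)\le2^{-L}.$$

The design attains the minimum over $r$ without knowing the spectrum. Higher confidence requires more auxiliary draws, but no more nodes. The next result evaluates $\Gamma_N$ for classes of spectra that contain the two treated by Belhadji et al. (2020).

**Proposition 4.**

*(a) If $\sigma_m\asymp m^{-2s}\log^\kappa(m+1)$ with $s>1/2$ and $\kappa\ge0$, then $\Gamma_N=\mathcal O(\sigma_N)$.*

*(b) If $\sigma_m\asymp\exp(-am^\gamma)$ with $a>0$ and $0<\gamma\le1$, then $\Gamma_N=\mathcal O(N^\gamma\sigma_N)$. Conversely, for each $N$ there is a kernel with this spectrum for which every design of $N$ nodes has $\mathcal W\ge cN^\gamma\sigma_N$, with $c>0$ independent of $N$.*

Case (a) covers Sobolev and Korobov spaces. There Theorem 3 has the rate of (1), uniformly in $g$, and matches the lower bound $\sigma_{N+1}$. This removes the factor $\log^{2s}(N/\delta)$ in the bound of Fang et al. (2026).

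In case (b), uniformity costs a factor $N^\gamma$, and no bound in terms of the spectrum can avoid it. For comparison, (3) gives $N^{2\gamma}\sigma_N$.

With a single pilot, the fixed-target guarantee (1) is also retained for every spectrum, up to a factor of two.

**Proposition 5.** *Let $0\le r\le N$, $n=\lceil(N+r)/2\rceil$ and $L\ge\log_2(N+1)$. Replace Steps 1 and 2 by one draw $\boldsymbol x\sim\mathrm{VS}_n$, with $b=N+1-n$. Then*
$$\sup_{\|g\|_\omega\le1}\mathbb E\,\mathcal E(\mu_g;\widehat{\boldsymbol x})^2\le\frac{2T_r}{N+2-r},\qquad\mathbb E\,\mathcal W(\widehat{\boldsymbol x})\le\frac{36(N+1)T_r}{(N+2-r)^2}.$$

If $M$ attains the minimum in (1) and $r=M-1$, the first bound is at most $2\sigma_N\beta_N$.

### 4.2 Targets that are not embeddings

Let $0\le\rho\le1/2$. Take $f=\sum_mf_m\sqrt{\sigma_m}e_m$ of unit norm in $\mathcal F$ and vanishing on $\boldsymbol x$. The Cauchy–Schwarz and Jensen inequalities, together with (2), give
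$$\langle\mu,f\rangle_{\mathcal F}^2\le\|\boldsymbol\Sigma^{-\rho}\mu\|_{\mathcal F}^2\sum_m\sigma_m^{2\rho}f_m^2\le\|\boldsymbol\Sigma^{-\rho}\mu\|_{\mathcal F}^2\,\mathcal W(\boldsymbol x)^{2\rho}.$$
Theorem 3 therefore implies
$$\mathbb E\sup_{\|\boldsymbol\Sigma^{-\rho}\mu\|_{\mathcal F}\le1}\mathcal E(\mu;\widehat{\boldsymbol x})^2\le(36\,\Gamma_N)^{2\rho}.$$

### 4.3 The limits of one-shot and sequential designs

**Theorem 6.** *Let $s>1/2$. There are a bounded kernel with $\sigma_m=m^{-2s}$ and a constant $c>0$ such that, with probability tending to one as $N\to\infty$, uniformly over each class of designs:*

*(a) a one-shot design with $N$ nodes has $\mathcal W\ge c(\log N/N)^{2s}$;*

*(b) a sequential design with $N$ nodes has $\mathcal W\ge cN^{-2s}\log N$.*

In particular, the supremum in (1) cannot be moved inside the expectation for VS itself. Nor can a sharper analysis give randomly pivoted Cholesky the rate of Theorem 3.

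The bound in (a) is attained by superposing volume samples. Nouy and Michel (2025) used such independent repetitions for least squares in a given finite-dimensional space.

**Theorem 7.** *Let $\boldsymbol x$ be the union of $L$ independent draws from $\mathrm{VS}_n$. Then*
$$\mathbb E\,\mathcal W(\boldsymbol x)^L\le(n+1)\lambda_n^L .$$
*Consequently, for $\sigma_m=m^{-2s}$, the best bound on $\mathbb E\,\mathcal W$ that one-shot designs with $N$ nodes can guarantee for all kernels has exact order $(\log N/N)^{2s}$.*

## 5 Main steps of the proofs

Volume sampling controls the trace of the residual operator. Steps 3 and 4 turn a trace $t$ into an operator norm of order $t/b$. Step 2 finds a pilot for which $t/b$ is nearly smallest.

### 5.1 Three lemmas

The following lemmas are proved in Appendix B. The first turns a bound on the mean of a random operator into a bound on its norm.

**Lemma 8.** *Let $Z_1,\dots,Z_L$ be i.i.d. positive semidefinite operators on a separable Hilbert space, with $\mathbb E\operatorname{Tr}Z_1<\infty$. Let $Z$ be a random positive semidefinite operator such that, almost surely,*
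$$\langle g,Zg\rangle\le\frac1L\sum_l\langle g_l,Z_lg_l\rangle\quad\text{whenever}\quad g=\frac1L\sum_lg_l.\tag{4}$$
*Then $\mathbb E\|Z\|^L\le\operatorname{Tr}\big[(\mathbb EZ_1)^L\big]$.*

The second supplies the mean bound for one group of candidates.

**Lemma 9.** *Let $u_1,\dots,u_b$ be i.i.d. unit vectors, $A=\mathbb E\,u_1\otimes u_1$ and $S=\sum_au_a\otimes u_a$. Then*
$$\mathbb E\,A^{1/2}(I+S)^{-1}A^{1/2}\preceq A(I+bA/2)^{-1}.$$

The third describes the thinning.

**Lemma 10.** *Let $G$ be the Gram matrix of finitely many vectors $v_a$, with $\operatorname{Tr}G\le1$. Then Step 4 is well defined, and every $f$ orthogonal to the selected vectors satisfies $\sum_a\langle f,v_a\rangle^2\le\|f\|^2/b$.*

### 5.2 Completing a fixed pilot

We show that, for any $\boldsymbol x$, $b$ and $L$, Steps 3 and 4 give
$$\mathbb E\big[\mathcal W(\widehat{\boldsymbol x})^L\mid\boldsymbol x,b\big]\le\frac b2\Big(\frac{4\,t(\boldsymbol x)}b\Big)^L.\tag{5}$$

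The vectors $u_a=Q_{\boldsymbol x}k(y_a,\cdot)/\sqrt{k_{\boldsymbol x}(y_a,y_a)}$ are i.i.d. unit vectors of $\mathcal F$. Let $A=\mathbb E\,u_1\otimes u_1$, which has trace one. If $f$ vanishes on $\boldsymbol x$, then $f(y)=\langle f,Q_{\boldsymbol x}k(y,\cdot)\rangle_{\mathcal F}$ for all $y$. Hence
$$\|f\|_\omega^2=t(\boldsymbol x)\,\langle f,Af\rangle_{\mathcal F}.\tag{6}$$

Split the candidates into $L$ groups of size $b$, and let $S_l$ be the sum of $u_a\otimes u_a$ over group $l$. Put
$$\bar S=\frac1L\sum_lS_l,\qquad Z_l=A^{1/2}(I+S_l)^{-1}A^{1/2},\qquad Z=A^{1/2}(I+\bar S)^{-1}A^{1/2}.$$
The expression
$$\langle g,Zg\rangle=\sup_f\big\{2\langle A^{1/2}g,f\rangle-\langle f,(I+\bar S)f\rangle\big\}$$
is jointly convex in $(g,\bar S)$, so (4) holds. By Lemma 9, $\mathbb EZ_1$ has norm at most $2/b$ and trace at most one. Lemma 8 then gives
$$\mathbb E\|Z\|^L\le(2/b)^{L-1}.\tag{7}$$
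The operator $(I+\bar S)^{-1/2}A(I+\bar S)^{-1/2}$ has the same norm as $Z$, so $A\preceq\|Z\|(I+\bar S)$.

Now let $f$ vanish on $\widehat{\boldsymbol x}$. The matrix $G$ is the Gram matrix of the vectors $v_a=u_a/\sqrt{bL}$, and $f$ is orthogonal to the selected ones. Lemma 10 yields
$$\langle f,\bar Sf\rangle_{\mathcal F}=b\sum_a\langle f,v_a\rangle_{\mathcal F}^2\le\|f\|_{\mathcal F}^2 .$$
With (2) and (6), this gives $\mathcal W(\widehat{\boldsymbol x})\le2\,t(\boldsymbol x)\|Z\|$. Then (7) gives (5).

### 5.3 Choosing the pilot: proof of Theorem 3

Put $s_j=t(\boldsymbol x^j)/b_j$. Integrating out the points $z_{jl}$ shows that, given the pilots, the label $i$ has probability proportional to $\prod_{j\ne i}s_j^L$, hence to $s_i^{-L}$. Therefore
$$\mathbb E[s_i^L\mid\text{pilots}]=\frac J{\sum_js_j^{-L}}\le J\min_js_j^L.\tag{8}$$

Let $r$ attain the minimum in $\Gamma_N$, and put $D=N+2-r\ge2$. Let $b_*$ be the largest power of two not exceeding $2D/3$. Then $D/3<b_*\le2D/3$, so $b_*\le D-1\le N+1$ and $b_*(D-b_*)\ge2D^2/9$.

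The $L$ pilots with $b_j=b_*$ have size $n=N+1-b_*\ge r$. By (9) and (10) of Appendix A, each of them satisfies
$$\mathbb Es_j=\frac{(n+1)\lambda_n}{b_*}\le\frac{(N+1)T_r}{b_*(D-b_*)}\le\frac92\,\Gamma_N .$$
The minimum in (8) is at most the product of these $L$ independent scores. Thus $\mathbb Es_i^L\le J(9\Gamma_N/2)^L$. Using (5) and $J\le L(N+1)$, we get
$$\mathbb E\,\mathcal W(\widehat{\boldsymbol x})^L\le L(N+1)^2(18\,\Gamma_N)^L .$$
Since $L\ge4\log_2(N+1)\ge4$, both $L$ and $(N+1)^2$ are at most $2^{L/2}$. This proves the moment bound. The other two statements follow from the Jensen and Markov inequalities. $\square$

## 6 Conclusion

Thinned volume sampling gives a uniform guarantee that is optimal in order for polynomial and exponential spectra, using only kernelized draws. One-shot and sequential designs cannot do so for polynomial spectra.

Our bounds assume exact draws, as does (1). We counted these draws but did not study the cost of producing them. The constant 36 is not optimized. We do not know whether $\mathcal O(N)$ kernelized draws in total can give the bound of Theorem 3.

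## References

- N. Amsel et al. (2026). Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394.
- F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.
- F. Bartel, M. Schäfer, T. Ullrich (2023). Constructive subsampling of finite frames with applications in optimal function recovery. *Appl. Comput. Harmon. Anal.*
- J. Batson, D. Spielman, N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- A. Belhadji, R. Bardenet, P. Chainais (2020). Kernel interpolation with continuous volume sampling. *ICML*; arXiv:2002.09677.
- A. Belhadji, R. Bardenet, P. Chainais (2023). Signal reconstruction using determinantal sampling. arXiv:2310.09437.
- R. Bhatia (1997). *Matrix Analysis*. Springer.
- J.-F. Cai, Z. Xu, Z. Xu (2023). Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984.
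- Y. Chen, E. Epperly, J. Tropp, R. Webber (2025). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*
- A. Chkifa, M. Dolbeault, D. Krieg, M. Ullrich (2026). Constructive discretization and approximation in reproducing kernel Hilbert spaces. arXiv:2602.18719.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang (2006). Matrix approximation and projective clustering via volume sampling. *Theory Comput.*
- A. Deshpande, S. Vempala (2006). Adaptive sampling and fast low-rank matrix approximation. *RANDOM*.
- M. Dolbeault, D. Krieg, M. Ullrich (2023). A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*
- E. Epperly, E. Moreno (2023). Kernel quadrature with randomly pivoted Cholesky. *NeurIPS*.
- Q. Fang, J. Mou, L. Shi, M. Xu, R. Zhang (2026). Kernel interpolation with continuous randomly pivoted Cholesky. arXiv:2612.40473.
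- M. Fornace, M. Lindsey (2024). Column and row subset selection using nuclear scores. arXiv:2407.01698.
- V. Guruswami, A. Sinop (2012). Optimal column-based low-rank matrix reconstruction. *SODA*.
- D. Krieg, M. Ullrich (2021). Function values are enough for $L_2$-approximation. *Found. Comput. Math.*
- E. Lieb (1973). Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.*
- N. Nagel, M. Schäfer, T. Ullrich (2022). A new upper bound for sampling numbers. *Found. Comput. Math.*
- A. Nouy, B. Michel (2025). Weighted least-squares approximation with determinantal point processes and generalized volume sampling. *SMAI J. Comput. Math.*
- A. Pinkus (1985). *$n$-Widths in Approximation Theory*. Springer.
- D. Spielman, N. Srivastava (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.*
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*

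## A Results taken from the literature

### A.1 The mean residual under volume sampling

Theorem 4 of Belhadji et al. (2020), whose proof does not use the sign of $k$, states that for $\boldsymbol x\sim\mathrm{VS}_n$,
$$\mathbb E\,\mathcal E(\mu_g;\boldsymbol x)^2=\sum_m\epsilon_m\langle g,e_m\rangle_\omega^2,\qquad\epsilon_m=\frac1{p_n}\sum_{|U|=n+1,\ m\in U}\ \prod_{u\in U}\sigma_u .$$
This also holds trivially for $n=0$. It follows that
$$\mathbb ER(\boldsymbol x)\preceq\lambda_nI,\qquad\mathbb E\,t(\boldsymbol x)=(n+1)\lambda_n.\tag{9}$$
We also use the inequality of Guruswami and Sinop (2012),
$$\lambda_n\le\frac{T_r}{n+1-r},\qquad0\le r\le n.\tag{10}$$
Indeed, a set of $n+1$ indices has at least $n+1-r$ elements above $r$, so its monomial occurs at least that often in the expansion of $T_rp_n$.

### A.2 Matrix analysis

The logarithm is operator concave on positive definite matrices. Every real symmetric matrix is orthogonally similar to one with constant diagonal, by the Schur–Horn theorem. See Bhatia (1997) for background on both facts.

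Lieb (1973) proved that, for symmetric $B$, the map $X\mapsto\operatorname{Tr}\exp(B+\log X)$ is concave on positive definite matrices.

For a bounded positive semidefinite operator $B$ and $\tau\ge0$, write $B^{[\tau]}=B(I+\tau B)^{-1}$. The spectral theorem gives $(B^{[\tau]})^{[\tau']}=B^{[\tau+\tau']}$ and, for $\tau>0$,
$$\langle g,B^{[\tau]}g\rangle=\min_h\big\{\langle g-h,B(g-h)\rangle+\|h\|^2/\tau\big\}.\tag{11}$$
In particular, $B\mapsto B^{[\tau]}$ preserves the order $\preceq$.

## B Proofs

### B.1 Proof of Lemma 8

The use of Lieb's theorem follows Tropp (2012). Fix an orthonormal eigenbasis of $\mathbb EZ_1$, an integer $d$ and $\eta>0$. Compress $Z$ and $Z_l$ to the first $d$ basis vectors and add $\eta I$. Call the resulting matrices $Z'$ and $Z_l'$. They still satisfy (4), by convexity of the squared norm.

Let $X=\big(L^{-1}\sum_l(Z'_l)^{-1}\big)^{-1}$. For any $g$, the vectors $g_l=(Z_l')^{-1}Xg$ have average $g$, and
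$$\frac1L\sum_l\langle g_l,Z_l'g_l\rangle=\langle g,Xg\rangle .$$
Hence $Z'\preceq X$. Operator concavity of the logarithm gives $L\log X\preceq\sum_l\log Z_l'$. Therefore
$$\|Z'\|^L\le\|X\|^L\le\operatorname{Tr}\exp\Big(\sum_l\log Z_l'\Big).$$
Apply Lieb's theorem and Jensen's inequality to each of the independent matrices $Z_l'$ in turn. This gives $\mathbb E\|Z'\|^L\le\operatorname{Tr}[(\mathbb EZ_1')^L]$.

Finally let $\eta\downarrow0$ and then $d\to\infty$. The norms of the compressions of $Z$ increase to $\|Z\|$, so monotone convergence concludes the proof. $\square$

### B.2 Proof of Lemma 9

The recursion below is similar to those used for randomly pivoted Cholesky by Chen et al. (2025) and Epperly and Moreno (2023). Put
$$B_j=\Big(I+\sum_{a\le j}u_a\otimes u_a\Big)^{-1},\qquad Y_j=A^{1/2}B_jA^{1/2},\qquad\bar Y_j=\mathbb EY_j .$$
Since $\langle u_{j+1},B_ju_{j+1}\rangle\le1$, the Sherman–Morrison formula gives
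$$B_{j+1}\preceq B_j-\tfrac12B_j(u_{j+1}\otimes u_{j+1})B_j .$$
Thus $\mathbb E[Y_{j+1}\mid u_1,\dots,u_j]\preceq Y_j-Y_j^2/2$. We have $\mathbb EY_j^2\succeq\bar Y_j^2$, and $y-y^2/2\le y/(1+y/2)$ for $y\ge0$. Hence
$$\bar Y_{j+1}\preceq\bar Y_j-\tfrac12\bar Y_j^2\preceq\bar Y_j^{[1/2]}.$$
Since $\bar Y_0=A$, induction and Section A.2 give $\bar Y_b\preceq A^{[b/2]}$. $\square$

### B.3 Proof of Lemma 10

For a positive semidefinite matrix $B$, let $C_a(B)=B-B_{\cdot a}B_{a\cdot}/B_{aa}$, with $C_a(B)=B$ if $B_{aa}=0$. Writing $\delta_a$ for the $a$-th coordinate vector,
$$\langle g,C_a(B)g\rangle=\min_{\theta\in\mathbb R}\langle g-\theta\delta_a,B(g-\theta\delta_a)\rangle .$$
Exchanging this minimum with the one in (11) shows that
$$C_a(B^{[\tau]})=C_a(B)^{[\tau]}.\tag{12}$$

Let $H_j$ be the matrix $H$ after $j$ updates. Let $G_j$ be the Gram matrix of the $v_a$ after projection onto the orthogonal complement of the first $j$ selected vectors. Selecting $a$ replaces $G_j$ by $C_a(G_j)$. We prove by induction that
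$$H_j\succeq0,\qquad\operatorname{Tr}H_j\le1,\qquad G_j=H_j^{[j]}.$$
This holds for $j=0$.

Suppose it holds for $j$ and that $H_j$ has rank at least two. Then $\|H_j\|<1$, so $V$ is well defined and positive semidefinite, and $V^{[1]}=H_j$. The matrix $H_{j+1}=C_a(V)$ is positive semidefinite, and (12) gives
$$G_{j+1}=C_a(V^{[j+1]})=H_{j+1}^{[j+1]}.$$
The largest of the ratios $(V^2)_{aa}/V_{aa}$ is at least $\operatorname{Tr}V^2/\operatorname{Tr}V$. Also, the Cauchy–Schwarz inequality for the eigenvalues of $V$ gives
$$(\operatorname{Tr}V)^2\le\operatorname{Tr}\big[V(I+V)^{-1}\big]\,\operatorname{Tr}\big[V(I+V)\big]\le\operatorname{Tr}V+\operatorname{Tr}V^2 .$$
Together these imply $\operatorname{Tr}H_{j+1}\le\operatorname{Tr}V-\operatorname{Tr}V^2/\operatorname{Tr}V\le1$, which completes the induction.

If the procedure stops at a matrix $H_j$ of rank at most one, then $G_j$ is a positive multiple of $H_j$, and the final Gram matrix is zero. Otherwise the final Gram matrix is $H_{b-1}^{[b-1]}$. Its norm is at most $1/b$, because $\|H_{b-1}\|\le1$.

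If $f$ is orthogonal to the selected vectors, projecting the $v_a$ does not change $\langle f,v_a\rangle$. So $\sum_a\langle f,v_a\rangle^2$ is at most $\|f\|^2$ times the norm of the final Gram matrix. $\square$

### B.4 Proof of Proposition 4

(a) Taking $r=\lfloor N/2\rfloor$ gives $\Gamma_N\le4T_r/N=\mathcal O(\sigma_N)$.

(b) Take $r=N-\lfloor N^{1-\gamma}\rfloor$. Then $N^\gamma-r^\gamma\le N^\gamma(1-r/N)\le1$, so $\sigma_{r+1}=\mathcal O(\sigma_N)$. Comparison with an integral gives $T_N=\mathcal O(N^{1-\gamma}\sigma_N)$. Hence $T_r=\mathcal O(N^{1-\gamma}\sigma_N)$ and $\Gamma_N=\mathcal O(N^\gamma\sigma_N)$.

For the converse we use a standard constant-diagonal construction; compare Amsel et al. (2026, Section 4.2). Choose a symmetric matrix $K_0$ with eigenvalues $\sigma_1,\dots,\sigma_{N+1}$ whose inverse has constant diagonal. On the positive integers with counting measure, take the kernel $K_0\oplus\operatorname{diag}(\sigma_m)_{m>N+1}$.

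Any design of $N$ nodes misses some $j\le N+1$. Applying (2) to the indicator function of $j$ gives
$$\mathcal W\ge\frac1{(K_0^{-1})_{jj}}=\frac{N+1}{\sum_{m\le N+1}\sigma_m^{-1}}.$$
By concavity, $(N+1)^\gamma-m^\gamma\ge\gamma(N+1)^{\gamma-1}(N+1-m)$. Summing a geometric series shows that the denominator is $\mathcal O(N^{1-\gamma}/\sigma_N)$. $\square$

### B.5 Proof of Proposition 5

Put $D=N+2-r$. The positive integers $b$ and $n+1-r$ equal $\lfloor D/2\rfloor$ and $\lceil D/2\rceil$, so their product is at least $2D^2/9$.

Since $\widehat{\boldsymbol x}$ contains $\boldsymbol x$, (9) and (10) bound the fixed-target error by $\lambda_n\le2T_r/D$. By (5), Jensen's inequality and $(b/2)^{1/L}\le2$,
$$\mathbb E\,\mathcal W(\widehat{\boldsymbol x})\le\frac{8\,\mathbb E\,t(\boldsymbol x)}b\le\frac{8(N+1)T_r}{b(n+1-r)}\le\frac{36(N+1)T_r}{D^2}.\qquad\square$$

### B.6 Proof of Theorem 6

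Put $\alpha=2s$. Let $\mathcal X$ be the set of positive integers, which we call cells. Take $\omega(\{m\})=m^{-\alpha}$ and $k(x,y)=\mathbf 1_{x=y}$. Then $\mathcal F=\ell_2$ and $\sigma_m=m^{-\alpha}$. By (2), $\mathcal W(\boldsymbol x)\ge m^{-\alpha}$ whenever cell $m$ contains no node. Throughout, $N$ is large.

**One-shot designs.** The matrix $\boldsymbol K(\boldsymbol x)$ records only which nodes coincide, so it is unchanged by a permutation $\pi$ of the cells. If cell $m$ holds $c_m$ nodes of $\boldsymbol x$, it follows that
$$\mathbb P(\pi\boldsymbol x)=\mathbb P(\boldsymbol x)\prod_m\big(m/\pi(m)\big)^{\alpha c_m}.\tag{13}$$

Let $n=\lceil16\alpha N/\log_2N\rceil\le N$. Let $q$ be the smallest integer with $2^qn>2N$, so that $2^q\le4N/n$. For $0\le j\le q$, put
$$D_j=\{2^jn+1,\dots,2^{j+1}n\}.$$
Call $m\in D_j$ *light* if $c_m\le2N/|D_j|$. At least half of the cells of each $D_j$ are light, and the light cells of $D_q$ are empty.

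Let $\mathcal A$ be the event that every cell of $D_0$ is occupied. Take $\boldsymbol x\in\mathcal A$ and light cells $m_j\in D_j$ for $0\le j\le q$. Let $\boldsymbol x'$ be the image of $\boldsymbol x$ under the cycle
$$m_0\to m_1\to\dots\to m_q\to m_0 .$$
At most $\sum_j2N/(2^jn)\le4N/n$ nodes move. Since $m_q$ is empty, each of them has its cell index multiplied by at most $4$. By (13),
$$\mathbb P(\boldsymbol x)\le4^{4\alpha N/n}\,\mathbb P(\boldsymbol x')\le\sqrt N\,\mathbb P(\boldsymbol x').$$

In $\boldsymbol x'$, the cell $m_0$ is the only empty cell of $D_0$. Therefore $(\boldsymbol x',m_1,\dots,m_q)$ determines $(\boldsymbol x,m_0,\dots,m_q)$. Summing the last inequality over all admissible tuples gives
$$\mathbb P(\mathcal A)\prod_{j=0}^q\frac{|D_j|}2\le\sqrt N\prod_{j=1}^q|D_j| .$$
Hence
$$\mathbb P(\mathcal A)\le\frac{2^{q+1}\sqrt N}n\le\frac{8N^{3/2}}{n^2}\longrightarrow0 .$$
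Outside $\mathcal A$ we have $\mathcal W\ge(2n)^{-\alpha}\ge c(\log N/N)^\alpha$.

**Sequential designs.** The matrix $\boldsymbol K(x_1,\dots,x_j,y)$ is the same for all empty cells $y$. Given the past, and given that the next node opens a new cell, that cell is therefore drawn among the empty ones with probability proportional to $\sigma_m$.

Let $\xi_m$ be independent exponential variables with rates $\sigma_m$. Since $\sum_m\sigma_m<\infty$, the cells can be listed in increasing order of $\xi_m$. By memorylessness, each entry of this list is drawn among the remaining cells with probability proportional to $\sigma_m$. We may thus realize the design so that it opens cells in this order, using independent randomness for its other decisions. All occupied cells are then among the first $N$ of the list.

Put $\theta=(2N)^\alpha$. Each $m\le2N$ satisfies $\xi_m\le\theta$ with probability at least $1-1/e>1/2$. With probability tending to one, at least $N$ cells do so. In that case every cell with $\xi_m>\theta$ is empty.

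Let $n=\lceil2N(2/\log N)^{1/\alpha}\rceil$. Each $m>n$ has $\mathbb P(\xi_m>\theta)\ge N^{-1/2}$. So, with probability at least $1-\exp(-n/\sqrt N)\to1$, some $m\in\{n+1,\dots,2n\}$ has $\xi_m>\theta$. When both events hold, $\mathcal W\ge(2n)^{-\alpha}\ge cN^{-\alpha}\log N$. $\square$

### B.7 Proof of Theorem 7

Let $\boldsymbol x^1,\dots,\boldsymbol x^L$ be the draws. We have $R(\boldsymbol x)\preceq R(\boldsymbol x^l)$ for each $l$. Together with the convexity of $g\mapsto\langle g,R(\boldsymbol x)g\rangle_\omega$, this gives (4) for $Z=R(\boldsymbol x)$ and $Z_l=R(\boldsymbol x^l)$. Lemma 8 and (9) yield
$$\mathbb E\,\mathcal W(\boldsymbol x)^L\le\lambda_n^{L-1}\,\mathbb E\,t(\boldsymbol x^1)=(n+1)\lambda_n^L .$$

Now take $L=\lceil\log_2(N+1)\rceil$ and $n=\lfloor N/L\rfloor$, and draw the remaining $N-nL$ nodes independently from $\mathrm{VS}_1$. The joint density is proportional to a product of principal minors of the kernel matrix, so the design is one-shot. It satisfies $\mathbb E\,\mathcal W\le2\lambda_n$.

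For $\sigma_m=m^{-2s}$, inequality (10) with $r=\lfloor n/2\rfloor$ gives $\lambda_n=\mathcal O((\log N/N)^{2s})$. Theorem 6(a) is the matching lower bound. $\square$
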